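# Hypernode Trees: How Large Must Teams Be When No Game Is Redundant?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies connected hypernode graphs with the least possible number of hyperedges, which is $n-1$ for $n$ nodes. We call them hypernode trees. Unlike ordinary trees, they can be expanders: $n-1$ doubles games, with a bounded number of games per player, can have a spectral gap independent of $n$. We then ask how large the teams must be for a hypernode tree to approximate a given graph Laplacian within $1\pm\varepsilon$. For vertex-transitive graphs with relaxation time $\tau$, the worst-case answer is of order $\varepsilon^{-2}\log\tau$ once $\tau$ exceeds a fixed power of $1/\varepsilon$. For arbitrary graphs, size $O(\varepsilon^{-2}\min\{\log n,\log^2(2+\tau)\})$ suffices. The lower bound shows that graph Laplacians have in general no approximate Cholesky factor with boundedly many entries per column.

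**Keywords:** Hypernode Graphs, Graph Laplacians, Spectral Sparsification, Cholesky Factorization, Skill Rating.

## 1. Introduction

Skill ratings are inferred from games, and games are costly to organize. Comparing $n$ players requires at least $n-1$ games. If the games are singles, a schedule of this length is a tree, and errors accumulate along its paths. Team games leave more freedom. Ricatte, Gilleron and Tommasi (2014) model them by hypernode graphs, in which a hyperedge opposes two disjoint sets of nodes. Their extended paper shows that every square root of a Laplacian defines a hypernode graph. Consequently, every connected graph has the same Laplacian as a hypernode graph with only $n-1$ hyperedges, which we call a *hypernode tree*. But a hyperedge obtained in this way may involve all the nodes.

In this paper, we ask whether the number of games and the size of the teams can be small at the same time. That is, how large must the hyperedges of a hypernode tree be for its Laplacian to approximate that of a given graph?

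We first consider doubles games with unit weights. We construct schedules of $n-1$ games whose Laplacian has bounded condition number. Every difference of skills can then be estimated with bounded variance, although removing any game disconnects the schedule.

We then show that the answer is governed by the relaxation time $\tau$ of the graph, the inverse of its spectral gap. Hyperedges of size $O(\varepsilon^{-2}\log^2(2+\tau))$ always suffice, whatever the number of nodes. For vertex-transitive graphs one logarithm can be removed, and we prove a matching lower bound. In particular, no fixed team size suffices for all graphs, even for a constant-factor approximation.

The closest earlier results concern sparse factorizations. Batson et al. (2012) approximate any graph with hyperedges of size two, but use $O(n/\varepsilon^2)$ of them. An approximate Cholesky factor is a hypernode tree. Lee et al. (2015) and Kyng et al. (2016) construct such factors with $O(n)$ nonzero entries, and Kyng and Sachdeva (2016) compute factors of nearly linear size by sampling. These results control the *average* size of a hyperedge. We control the maximum size, and we show that, unlike the average, it cannot be bounded. Our lower bound applies to all factors with $n-1$ rows, triangular or not. Note also that approximation is essential. By a result of Cheon and Shader (2000) on orthogonal matrices, a hypernode tree with exactly the Laplacian of the complete graph has average hyperedge size at least of order $\log n$.

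## 2. Hypernode Trees

A hyperedge is a pair $\{s,t\}$ of disjoint nonempty sets of nodes, with positive node weights $w(i)$ whose square roots have the same sum over $s$ and over $t$. We identify it with the vector equal to $\sqrt{w(i)}$ on $t$, to $-\sqrt{w(i)}$ on $s$, and to $0$ elsewhere. Up to sign, hyperedges are thus exactly the nonzero vectors of sum zero. The *size* of a hyperedge is $|s|+|t|$.

The hyperedges of a hypernode graph are the rows of its gradient $G$, and its Laplacian is $\Delta=G^TG$. It is *connected* if $\mathrm{Null}(\Delta)=\mathrm{Span}(\mathbf 1)$, which requires at least $n-1$ hyperedges.

**Definition 1** *A* hypernode tree *is a connected hypernode graph with $n$ nodes and $n-1$ hyperedges. It* $\varepsilon$-approximates *a graph with Laplacian $L$ if $(1-\varepsilon)L\preceq\Delta\preceq(1+\varepsilon)L$.*

Graphs are undirected and connected, with $n\ge2$ nodes and weights $W_{x,y}\ge0$. The smoothness of a map $F$ from the nodes to a Euclidean space is
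$$\Omega(F)=\sum_{\{x,y\}}W_{x,y}\|F_x-F_y\|^2 .$$
The *relaxation time* $\tau$ is the least constant such that $\min_z\sum_x\deg(x)\|F_x-z\|^2\le\tau\,\Omega(F)$ for all $F$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 3. Skill Rating from $n-1$ Doubles Games

A doubles game is a hyperedge opposing two nodes to two others, with unit weights.

**Theorem 2** *For every $n\ge4$, there is a hypernode tree on $n$ nodes made of doubles games, in which each node belongs to at most $C$ games and all nonzero eigenvalues of $\Delta$ lie in $[c,C]$.*

If game outcomes carry independent noise of unit variance, the least squares estimate of the skill difference between $i$ and $j$ has variance $(\mathbf e_i-\mathbf e_j)^T\Delta^\dagger(\mathbf e_i-\mathbf e_j)$. For these schedules it is at most $2/c$. The next two subsections prove the theorem.

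### 3.1 Averaging over Layers

There is a power of two $q$ such that, for every $j\ge0$, some $q$-regular multigraph on a set $V_j$ of $2^j$ nodes has a transition matrix $H_j$ of norm at most $1/2$ on functions of mean zero. It suffices to add loops to constant-degree expanders and take a fixed power (see Hoory et al., 2006).

Take disjoint layers $V_0,\dots,V_J$ and two-to-one maps $\pi:V_j\to V_{j-1}$. For a function $f=(f_0,\dots,f_J)$, put
$$y_j=f_j-(H_{j-1}f_{j-1})\circ\pi\qquad(1\le j\le J).$$
Let $m_j$ be the mean of $f_j$, let $a_j=\|f_j-m_j\mathbf 1\|$, and let $b_j=2^{j/2}|m_j-m_J|$. The mean of $y_j$ is $m_j-m_{j-1}$, and composition with $\pi$ multiplies norms by $\sqrt2$. Hence
$$a_j\le\frac{a_{j-1}}{\sqrt2}+\|y_j\|,\qquad b_{j-1}\le\frac{b_j+\|y_j\|}{\sqrt2},\qquad a_0=b_J=0 .$$
Fluctuations contract in one direction, and means contract in the other. Taking Euclidean norms of these sequences gives
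$$\|f-m_J\mathbf 1\|^2=\|a\|^2+\|b\|^2\le18\sum_j\|y_j\|^2. \tag{1}$$

### 3.2 Modeling Averages with Games

For every $x\in V_j$ with $j\ge1$, add a complete binary tree with root $x$, whose leaves are the $q$ neighbors of $\pi(x)$, counted with multiplicity, and whose other nodes are new. There are now $N=1+(q-1)(2^{J+1}-2)$ nodes.

Each node $z$ outside $V_0$ has two children $z',z''$, possibly equal, and a residual $2f(z)-f(z')-f(z'')$. The difference between $f(z)$ and the mean of the leaves below $z$ is a bounded combination of the residuals of one binary tree. Each node is a leaf at most $2q$ times. So (1) shows that $\min_m\|f-m\mathbf 1\|^2$ is at most $C$ times the sum of the $N-1$ squared residuals.

Replace each node $z$ by four players $z_1,\dots,z_4$, who play the three possible doubles games. The squared gradients of these games sum to $4\sum_i(f(z_i)-\bar f(z))^2$, where $\bar f(z)$ is the mean over the four players. For each residual, add the game $\{z_1,z_2\}$ against $\{z'_1,z''_2\}$. Its gradient differs from the residual of $\bar f$ by four deviations $f(z_i)-\bar f(z)$, and each deviation is used a bounded number of times. We obtain $4N$ players, $4N-1$ games, and
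$$\min_m\|f-m\mathbf 1\|^2\le C f^T\Delta f .$$

Given $n$, choose $J\ge0$ maximal with $4N\le n$, so that $n\le CN$. Distribute the remaining players evenly among the nodes $z$. A player $u$ assigned to $z$ plays the single game $\{u,z_1\}$ against $\{z_2,z_3\}$. The last inequality persists with a larger constant. Degrees are bounded, so $\|\Delta\|\le C$. ■

## 4. Hypernode Trees Approximate Graphs

In this section, we allow arbitrary weights and approximate a given graph.

**Theorem 3** *Let $0<\varepsilon<1$. Every graph is $\varepsilon$-approximated by a hypernode tree whose hyperedges have size at most*
$$C\varepsilon^{-2}\min\{\log n,\ \log^2(2+\tau)\}.$$
*If the kernel $L^\dagger$ has constant diagonal, in particular if the graph is vertex-transitive, then size $C\varepsilon^{-2}\log(2+\tau)$ suffices.*

### 4.1 Sampling a Cholesky Factor

Order the nodes as $1,\dots,n$. The Schur complement of $L$ onto $\{i,\dots,n\}$ is a graph Laplacian. Let $d_i\le\deg(i)$ be the degree of $i$ in it, and let $d_iP_{ij}$ be the weight of its edge $\{i,j\}$. Then $P_{ij}$ is the probability that the random walk from $i$ enters $\{i+1,\dots,n\}$ at $j$. We write $\mathbb E_i$ for the mean over $j$ under this law. Gaussian elimination gives
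$$\Omega(F)=\sum_{i<n}d_i\|F_i-\mathbb E_iF_j\|^2. \tag{2}$$

Put $v_x=(L^\dagger)^{1/2}\mathbf e_x$. We attach two numbers to the order:
$$\alpha=\sup_{\Omega(F)\le1}\ \sum_{i<n}d_i\big(\mathbb E_i\|F_i-F_j\|\big)^2,\qquad \beta=\max_{i<n}\ d_i\,\mathbb E_i\|v_i-v_j\|^2 .$$

**Lemma 4** *If $k\ge36(\alpha+\beta)/\varepsilon^2$ is an integer, the graph is $\varepsilon$-approximated by a hypernode tree whose $i$-th hyperedge opposes $i$ to at most $k$ later nodes.*

**Proof** Consider families of probability vectors $q_i$, supported on the support of $P_i$, with $q_{ij}\ge P_{ij}/2$. Put
$$A(q)=\sum_{i,j}d_i\frac{P_{ij}^2}{q_{ij}}(v_i-v_j)(v_i-v_j)^T .$$
Let $Y\succeq0$ have trace one and let $F_x=Y^{1/2}v_x$, so that $\Omega(F)\le1$. Choose
$$q_{ij}=\frac{P_{ij}}2\Big(1+\frac{\|F_i-F_j\|}{\sum_lP_{il}\|F_i-F_l\|}\Big),$$
or $q_i=P_i$ if the denominator vanishes. This gives $\mathrm{Tr}(YA(q))\le2\alpha$. The trace is linear in $Y$ and convex in $q$, on compact convex sets. By the minimax theorem, a single $q$ satisfies $A(q)\preceq2\alpha I$.

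Independently for each $i$, let $r_i$ be the mean of $k$ independent samples of $\sqrt{d_i}\,(P_{ij}/q_{ij})(\mathbf e_i-\mathbf e_j)$, with $j$ drawn from $q_i$. This is a hyperedge of the required form. The vectors $x_i=(L^\dagger)^{1/2}(r_i-\mathbb Er_i)$ satisfy
$$\sum_i\mathbb E\,x_ix_i^T\preceq aI,\qquad\mathbb E\|x_i\|^2\le b,$$
with $a=2\alpha/k$ and $b=2\beta/k$.

For independent, finitely supported vectors with these two properties, some outcome satisfies $\|\sum_ix_ix_i^T\|\le(\sqrt a+\sqrt b)^2$. This is Theorem 1.4 of Marcus et al. (2015), after rescaling and adding short deterministic vectors. Here the bound is at most $\varepsilon^2/9$.

By (2), the rows $\mathbb Er_i$ have Laplacian $L$. So the matrix $G$ with rows $r_i$ satisfies $\big|\|Gf\|-\Omega(f)^{1/2}\big|\le\frac\varepsilon3\Omega(f)^{1/2}$ for all $f$. ■

### 4.2 Choosing the Order

**Lemma 5** *For every graph:*

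1. *if $L^\dagger_{1,1}\ge\dots\ge L^\dagger_{n,n}$, then $\beta\le2$;*
2. *every order has $\alpha\le C\log^2(2+\tau)$;*
3. *some order has $\alpha\le C\log(2+\tau)$;*
4. *some order has $\alpha\le18\ln n$ and $\beta\le6$.*

The proof is in Appendix A. The general bound of Theorem 3 follows from Lemma 4, using either items 1 and 2, or item 4. When the diagonal of $L^\dagger$ is constant, item 1 applies to every order, and we use the order of item 3. ■

## 5. Logarithmic Team Size Is Necessary

We now show that the second bound of Theorem 3 is optimal. Constants in this section may depend on $\varepsilon_1$.

**Theorem 6** *Fix $\varepsilon_1<1$. For $0<\varepsilon\le\varepsilon_1$ and $T\ge\varepsilon^{-40}$, there is a vertex-transitive graph with $\tau\le2T$ such that every hypernode tree that $\varepsilon$-approximates it has a hyperedge of size at least $c\,\varepsilon^{-2}\log T$.*

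We write each hyperedge as a flow along paths. Because there are only $n-1$ hyperedges, the energy of these flows is $O(\varepsilon^2)$ per node. On the other hand, when hyperedges have size $k$, each of about $\log T$ length scales requires on average an energy of order $1/k$.

### 5.1 The Graphs and Their Test Kernels

Fix an even integer $D\ge T$. Finite quotients of the free group on $D/2$ generators give $D$-regular Cayley graphs $Y$ of arbitrarily large girth $g$. Let $X$ be the $\mathbb Z/2$-homology cover of $Y$, as in Arzhantseva et al. (2012). Its nodes are the vectors in $\{0,1\}^{E(Y)}$ that record the edges used an odd number of times by a walk from a fixed origin. One more step of the walk gives an edge of $X$.

The graph $X$ is again a $D$-regular Cayley graph of girth at least $g$. The Hamming distance $|x-y|$ equals the distance in $X$ whenever either is less than $g$ (their Proposition 3.11). Distinct nodes above the same node of $Y$ differ by a nonempty union of cycles, so their Hamming distance is at least $g$.

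Let $X$ have $n$ nodes and adjacency matrix $A$. Our graph has Laplacian
$$L=I-\frac AD+\frac1T\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big).$$
It is vertex-transitive, with degrees at most $2$, $\|L\|\le3$ and $\tau\le2T$.

Suppose that, for arbitrarily large $g$, it is $\varepsilon$-approximated by a hypernode tree with gradient $G$ and hyperedges of size at most $k$. It suffices to show that $k\ge c\varepsilon^{-2}\log T$. Since $\varepsilon^{-2}\le T^{1/20}$, we may assume that $T$ exceeds any given constant and that $2\le k\le T^{1/10}$. The notation $o(\cdot)$ refers to $g\to\infty$ with all other parameters fixed.

Write $|M|$ for the entrywise absolute value of a matrix. The approximation and the Cauchy–Schwarz inequality in each row give
$$\|G\|^2\le6,\qquad\sum_hG_{h,x}^2\le4,\qquad\big\||G|\big\|^2\le4k. \tag{3}$$

As the girth grows, the spectral distribution of $A$ converges to a measure on $[-2\sqrt{D-1},2\sqrt{D-1}]$ (McKay, 1981). So all but $o(n)$ eigenvalues of $L$ are within $3/\sqrt T$ of $1$. Since $G$ has $n-1$ rows, the eigenvalues of $GG^T$ are the nonzero eigenvalues of $\Delta$. With $a=(1-\varepsilon_1)/2$, it follows that
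$$\text{all but }o(n)\text{ eigenvalues of }GG^T\text{ are at least }a\text{ and within }7\varepsilon\text{ of }1. \tag{4}$$
The scarcity of small eigenvalues at large girth plays a related role in coarse index theory (Willett and Yu, 2012).

For $1\le t\le T$, the kernel $K_t(x,y)=e^{-|x-y|/t}$ is positive semidefinite, being a product of such kernels over the coordinates. For matrices with $n$ columns, put
$$\langle M,M'\rangle_{(t)}=\frac tn\mathrm{Tr}(MK_tM'^T),\qquad\|M\|_{(t)}^2=\langle M,M\rangle_{(t)} .$$
With $\rho=e^{-1/t}$, we have $\langle I-A/D,I\rangle_{(t)}=t(1-\rho)$ and $\|I-A/D\|_{(t)}^2=t(1-\rho)^2+t(1-\rho^2)/D$. Adding the last term of $L$ gives
$$\tfrac12\le\langle L,I\rangle_{(t)}\le2,\qquad\|L\|_{(t)}^2\le\frac8t,\qquad\|G\|_{(t)}^2\le4. \tag{5}$$

### 5.2 Decomposing Hyperedges into Paths

For a path $\sigma$ of $X$ with ends $x$ and $y$, let $\ell_\sigma$ be its length and let $b_\sigma=\mathbf e_x-\mathbf e_y$.

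**Lemma 7** *Every row of $G$ can be written $r=s+r'$, where $s=\sum_\sigma c_\sigma b_\sigma$ is a sum over at most $2k$ edge-disjoint paths of length at most $\sqrt T$. Uniformly over the rows:*

1. $s^TK_Tr\ge\frac2T\sum_\sigma\ell_\sigma c_\sigma^2-o(1)$;
2. $\|r'\|_1^2\le64k^2\sqrt T\;r^TK_Tr+o(1)$;
3. $|c_\sigma|\le\sum_y|r_y|e^{-|x-y|/T}$ *for every node $x$ of $\sigma$;*
4. $|b_\sigma^TK_tb_{\sigma'}|\le\min(1,\ell_\sigma/t)\min(1,\ell_{\sigma'}/t)+o(1)$ *for $\sigma\ne\sigma'$.*

The proof is in Appendix B. Write $G=S+G'$ accordingly, and define the energy
$$\omega=\frac1n\sum_{\text{rows}}\sum_\sigma\ell_\sigma c_\sigma^2 .$$
The entries of $K_t$ are at most $1$, so items 1 and 2 and (5) give
$$\langle S,G\rangle_{(T)}\ge2\omega-o(1),\qquad\|G'\|_{(t)}^2\le\frac{Ck^2t}{\sqrt T}+o(1). \tag{6}$$

Let $S_\lambda$ be the part of $S$ formed by the paths of length at most $\lambda$. The next lemma, proved in Appendix C, says that short paths cannot concentrate on the exceptional eigenvectors in (4).

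**Lemma 8** *Fix $B,\eta,\lambda>0$. Let $M$ be symmetric of order $n-1$, with $\||M|\|\le B$ and all but $o(n)$ eigenvalues in $[-\eta,\eta]$. Then*
$$\|MS_\lambda\|_{(t)}^2\le2\Big(\eta^2+\frac{kB^2\lambda}t\Big)\omega+o(1).$$

### 5.3 The Total Energy Is Small

We have
$$\langle S,G\rangle_{(T)}=\langle(I-GG^T)S,G\rangle_{(T)}+\langle G^TS,\Delta\rangle_{(T)} .$$
Apply Lemma 8 with $t=T$ and $\lambda=\sqrt T$. For $M=I-GG^T$, (3) and (4) allow $B=5k$ and $\eta=7\varepsilon$. As $k^3/\sqrt T\le T^{-1/5}\le\varepsilon^2$, we get
$$\|(I-GG^T)S\|_{(T)}^2\le C\varepsilon^2\omega+o(1).$$
For $M=I$, we get $\|G^TS\|_{(T)}^2\le6\|S\|_{(T)}^2\le C\omega+o(1)$.

Next, $\Delta-L=L^{1/2}EL^{1/2}$ with $\|E\|\le\varepsilon$, so $(\Delta-L)^2\preceq3\varepsilon^2L$. With (5), this gives $\|\Delta\|_{(T)}\le C\varepsilon$. By (6) and the Cauchy–Schwarz inequality, $2\omega\le C\varepsilon\sqrt\omega+o(1)$. Hence
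$$\omega\le C\varepsilon^2+o(1). \tag{7}$$

### 5.4 Every Scale Requires Energy

By (7), we can fix an integer $m$, depending only on $\varepsilon_1$, such that $\eta=(1-a/6)^m$ satisfies $4\eta^2\omega\le a/40$ for large $g$. Put
$$Q=(I-GG^T/6)^m,\qquad B=(2k)^m,\qquad\theta=kB^2/\eta^2 .$$
Then $0\preceq Q\preceq I$ and $\||Q|\|\le B$. By (4), all but $o(n)$ eigenvalues of $Q$ are at most $\eta$. Let $t$ be a power of two in $[T^{1/8},T^{1/4}]$.

We first bound $QG$ from below. We have $QG=G(I-N)$, where $N=I-(I-\Delta/6)^m$. Since $N^2\preceq N\preceq m\Delta/6$, (5) gives $\|N\|_{(t)}^2\le m$. Using $\Delta\succeq2aL$ and (5) again, for large $T$,
$$\|QG\|_{(t)}^2\ge2a\,\frac tn\mathrm{Tr}\big((I-N)L(I-N)K_t\big)\ge2a\Big(\frac12-2\|L\|_{(t)}\|N\|_{(t)}\Big)\ge\frac a2 .$$

Lemma 8 gives $\|QS_{t/\theta}\|_{(t)}^2\le4\eta^2\omega+o(1)\le a/32$. By (6), $\|QG'\|_{(t)}^2\le CT^{-1/20}+o(1)\le a/32$. The triangle inequality and $\|Q\|\le1$ now yield
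$$\|S-S_{t/\theta}\|_{(t)}^2\ge a/8 .$$

Expand the left side row by row. The diagonal terms satisfy $b_\sigma^TK_tb_\sigma\le2\min(1,\ell_\sigma/t)$. For the other terms, use item 4 of Lemma 7 and the Cauchy–Schwarz inequality over at most $2k$ paths. We obtain
$$\frac a8\le\frac1n\sum_{\text{rows}}\ \sum_{\sigma:\ \theta\ell_\sigma>t}\ell_\sigma c_\sigma^2\left[2\min\Big(1,\frac t{\ell_\sigma}\Big)+2k\min\Big(\frac{\ell_\sigma}t,\frac t{\ell_\sigma}\Big)\right]+o(1).$$

For a fixed path, the sum of the bracket over all powers of two $t<\theta\ell_\sigma$ is at most $6+2\log_2\theta+8k\le Ck$. There are at least $c\log T$ admissible values of $t$. Summing over them and using (7),
$$c\log T\le Ck\omega+o(1)\le Ck\varepsilon^2+o(1).$$
This proves Theorem 6. ■

## 6. Conclusion

Team games allow a schedule to be both minimal and well conditioned, and doubles already suffice for this. To imitate a given graph, the necessary team size is controlled by its relaxation time. For vertex-transitive graphs with relaxation time at most $\tau$, the worst case is $\Theta(\varepsilon^{-2}\log\tau)$ whenever $\varepsilon\le1/2$ and $\tau\ge2\varepsilon^{-40}$.

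Several questions remain open. For arbitrary weighted graphs, we have not closed the gap between $\log\tau$ and $\log^2\tau$. In terms of $n$ alone, we only show that the required size is unbounded and at most logarithmic. Finally, Lemma 4 is an existence result, and it would be useful to find these hypernode trees efficiently.

## Appendix A. Proof of Lemma 5

**Item 1.** For $j>i$ we have $\|v_j\|\le\|v_i\|$, hence $\|v_i-v_j\|^2\le2\langle v_i,v_i-v_j\rangle$. Let $h\ge0$ be the function equal to $1$ at $i$, zero on later nodes, and harmonic on earlier nodes. Then $Lh=d_i(\mathbf e_i-\mathbb E_i\mathbf e_j)$, so
$$d_i\,\mathbb E_i\|v_i-v_j\|^2\le2\,\mathbf e_i^TL^\dagger Lh=2\Big(1-\frac1n\sum_xh(x)\Big)\le2 .$$

**Item 2.** Write $\|u\|_d^2=\sum_{i<n}d_iu_i^2$ and let $\Omega(F)\le1$. Translate $F$ and add a small constant coordinate, so that $g_x=\|F_x\|$ is positive and $\sum_x\deg(x)g_x^2\le2\tau$. Since $\Omega(g)\le1$, (2) shows that $u_i=g_i-\mathbb E_ig_j$ satisfies $\|u\|_d\le1$.

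Define Euclidean distances $\delta_{xy}$ by
$$\delta_{xy}^2=\|F_x/g_x-F_y/g_y\|^2+\ln^2(g_x/g_y).$$
We have $\|F_x-F_y\|^2=(g_x-g_y)^2+g_xg_y\|F_x/g_x-F_y/g_y\|^2$ and $g_xg_y\ln^2(g_x/g_y)\le(g_x-g_y)^2$. Therefore $g_xg_y\delta_{xy}^2\le\|F_x-F_y\|^2$.

For $0<\theta\le1$, the Gaussian kernel provides unit vectors with $\langle\phi_x,\phi_y\rangle=e^{-\delta_{xy}^2/\theta^2}$. The map $\Phi_x=\theta g_x\phi_x$ satisfies
$$\|\Phi_x-\Phi_y\|^2=\theta^2(g_x-g_y)^2+2\theta^2g_xg_y\big(1-e^{-\delta_{xy}^2/\theta^2}\big)\le3\|F_x-F_y\|^2 .$$
Put $A_i^\theta=\theta\,\mathbb E_i\big[g_j(1-e^{-\delta_{ij}^2/\theta^2})\big]$. Then $\langle\Phi_i-\mathbb E_i\Phi_j,\phi_i\rangle=\theta u_i+A_i^\theta$. Applying (2) to $\Phi$ gives $\|A^\theta\|_d\le\sqrt3+1\le3$.

Since $(g_j-g_i)_+\le g_j\min(1,\delta_{ij})$, we have
$$\|F_i-F_j\|\le|g_i-g_j|+g_j\|F_i/g_i-F_j/g_j\|\le g_i-g_j+4g_j\min(1,\delta_{ij}).$$
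Let $m=\lceil\log_2(2+\tau)\rceil$. For every $\delta\ge0$,
$$\min(1,\delta)\le2^{-m}+4\sum_{\theta\in\{1,1/2,\dots,2^{-m}\}}\theta\big(1-e^{-\delta^2/\theta^2}\big),$$
as is seen by keeping the largest $\theta\le\delta$, if there is one. Finally, $\|(\mathbb E_ig_j)_i\|_d\le\sqrt{2\tau}+1$. Together these bounds give
$$\sqrt\alpha\le1+4\cdot2^{-m}(\sqrt{2\tau}+1)+48(m+1).$$

**Item 3.** As in Lee et al. (2015), we eliminate diagonally dominant sets in turn. Take a maximum cut $V_1\cup V_2$, so that every node sends at least half of its degree across the cut. Place $V_1$ first.

Let $P$ be the transition matrix restricted to $V_1$. It is self-adjoint for the degree-weighted inner product and has row sums at most $1/2$, so its norm is at most $1/2$. Let $\gamma(x)$ be the mean of $\|F_x-F_y\|$ over one step from $x$. A walk from $i\in V_1$ meets a later node no later than it meets $V_2$. Hence $\mathbb E_i\|F_i-F_j\|\le((I-P)^{-1}\gamma)(i)$, and
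$$\sum_{i\in V_1}d_i\big(\mathbb E_i\|F_i-F_j\|\big)^2\le4\sum_{x\in V_1}\deg(x)\gamma(x)^2\le8\,\Omega(F).$$
Taking a Schur complement does not increase $\Omega$. So $\alpha\le8+\alpha'$, where primes refer to the Schur complement onto $V_2$.

Extend a real function $f$ on $V_2$ harmonically, so that $\Omega'(f)=\Omega(f)$. Shift it so that $\sum_x\deg(x)f(x)^2\le\tau\Omega(f)$. Summing $f(x)^2\ge f(y)^2/2-(f(x)-f(y))^2$ over the weighted edges of the cut gives
$$\sum_{x\in V_1}\deg(x)f(x)^2\ge\frac14\sum_{y\in V_2}\deg(y)f(y)^2-\Omega(f).$$
Degrees do not increase under elimination, so $\tau'\le\frac45(\tau+1)$. After $O(\log(2+\tau))$ rounds, either one node remains or the relaxation time is at most $5$. In the second case we finish with item 2.

**Item 4.** We use a greedy form of the averaging over pivots of Kyng and Sachdeva (2016). Suppose that $m\ge2$ nodes remain, and let $W'$ be the weights of the current Schur complement. Put
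$$X_x=\sum_yW'_{x,y}(v_x-v_y)(v_x-v_y)^T .$$
The matrix $\sum_xX_x$ is at most $2I$ and has rank less than $m$. Let $A$ be the sum of the matrices chosen at earlier steps. By Markov's inequality, some remaining node satisfies both
$$\mathrm{Tr}\,X_x\le6\qquad\text{and}\qquad\mathrm{Tr}(e^{A/6}X_x)\le\frac6m\mathrm{Tr}\,e^{A/6}.$$
Eliminate this node. Since $e^{X_x/6}\preceq I+X_x/3$, the Golden–Thompson inequality shows that $\mathrm{Tr}\,e^{A/6}$ grows by a factor of at most $1+2/m$.

The final trace is at most $n^3$, so $\|A\|\le18\ln n$. This means that $\sum_id_i\mathbb E_i\|F_i-F_j\|^2\le18\ln n\cdot\Omega(F)$ for all $F$, which bounds $\alpha$. The condition $\mathrm{Tr}\,X_x\le6$ gives $\beta\le6$. ■

## Appendix B. Proof of Lemma 7

We first partition the support of $r$ into clusters, using distances in $X$. Start from singletons, and let $\delta$ be the maximum of $g/10^k$ and the current cluster diameters. While two clusters are within distance $3\delta$, merge them and update $\delta$. Each merge multiplies $\delta$ by at most $5$, so at the end $\delta\le g/10$.

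Each cluster lies in a ball of radius $\delta$ around one of its nodes, and this ball is a tree. The subtrees spanned by the clusters form a forest whose components are more than $\delta$ apart. Within a component, tree distance equals Hamming distance.

Let $Z$ consist of the support of $r$ and the branching nodes of this forest. Then $|Z|\le2k$, and $Z$ cuts the forest into at most $2k$ paths $\sigma$. For two of them in the same component, at distance $\ell$ from each other,
$$b_\sigma^TK_tb_{\sigma'}=\pm\big(1-e^{-\ell_\sigma/t}\big)\big(1-e^{-\ell_{\sigma'}/t}\big)e^{-\ell/t}.$$
For different components this quantity is $o(1)$. This proves item 4.

Let $\tilde K$ be the matrix on $Z$ equal to $K_T$ within components and to zero between them. It differs from $K_T$ by $o(1)$ in each entry. It is the covariance of a Gaussian Markov chain on a forest, and its inverse is
$$\tilde K^{-1}=\sum_\sigma\frac{b_\sigma b_\sigma^T}{2\sinh(\ell_\sigma/T)}+\mathrm{diag}(\mu),\qquad\mu_x=1-\sum_{\sigma\text{ ending at }x}\frac1{1+e^{\ell_\sigma/T}} .$$
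Put $u=\tilde Kr$ and $c_\sigma=b_\sigma^Tu/(2\sinh(\ell_\sigma/T))$. Then
$$r=\sum_\sigma c_\sigma b_\sigma+\sum_{x\in Z}\mu_xu_x\mathbf e_x .$$
Let $s$ collect the paths of length at most $\sqrt T$, and let $r'=r-s$.

A support node $y$ in the component of $\sigma$, at distance $\ell$ from its nearer end, contributes $\pm r_ye^{-\ell/T}/(1+e^{\ell_\sigma/T})$ to $c_\sigma$. This proves item 3. By (3), $|r_y|\le2$ and $|c_\sigma|\le2k$, so all errors $o(1)$ are uniform.

Item 1 follows from $s^T\tilde Kr=\sum2\sinh(\ell_\sigma/T)c_\sigma^2$, where the sum is over the paths in $s$.

For item 2, let $\varphi=r^T\tilde Kr$. The Cauchy–Schwarz inequality gives $|u_x|\le\sqrt\varphi$ and $|b_\sigma^Tu|\le\sqrt{2\ell_\sigma\varphi/T}$. So $|c_\sigma|\le T^{1/4}\sqrt\varphi$ when $\ell_\sigma>\sqrt T$. As $\sum_x|\mu_x|\le4k$, we obtain $\|r'\|_1\le8kT^{1/4}\sqrt\varphi$. ■

## Appendix C. Proof of Lemma 8

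Let $\nabla$ be the oriented edge-node incidence matrix of $X$. Then $S_\lambda=U\nabla$, where each row of $U$ has entries $\pm c_\sigma$ on the edges of its paths. The paths of a row are edge-disjoint, so $\|U\|_F^2\le n\omega$. Each row has at most $2k\lambda$ nonzero entries.

The diagonal entries of $\nabla K_t\nabla^T$ are at most $2/t$. For two edges that change different coordinates, the entry has absolute value at most $(1-e^{-1/t})^2\le t^{-2}$. For distinct edges that change the same coordinate, it is at most $2e^{-(g-1)/t}$, which is below $t^{-2}$ for large $g$. Therefore
$$\|MS_\lambda\|_{(t)}^2\le\frac2n\|MU\|_F^2+\frac1{nt}\sum_h\|(MU)_h\|_1^2 .$$
The last sum is at most $B^2\sum_h\|U_h\|_1^2\le2kB^2\lambda n\omega$.

Let $\Pi$ be the projection onto the eigenvectors of $M$ with eigenvalues outside $[-\eta,\eta]$. It has rank $o(n)$, and
$$\|MU\|_F^2\le\eta^2n\omega+B^2\|\Pi U\|_F^2 .$$
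It remains to show that $\|\Pi U\|_F^2=o(n)$.

Fix $\zeta>0$ and write $U=U'+U''$, where $U'$ keeps the entries of absolute value at least $\zeta$. Then $\|U''\|_F^2\le2k\lambda\zeta^2n$.

If $U'_{h,e}\ne0$, item 3 of Lemma 7 provides a node $y$ with $|G_{h,y}|\ge\zeta/k$ within Hamming distance $T\ln(2k/\zeta)$ of an end of $e$. For large $g$ this is also the distance in $X$, so for each $e$ the number of such $y$ is bounded independently of $g$. By (3), each $y$ serves at most $4k^2/\zeta^2$ rows.

Thus $U'$ has a bounded number of bounded entries in every row and every column. So $\|U'\|$ is bounded independently of $g$, and $\|\Pi U'\|_F^2\le\mathrm{rank}(\Pi)\|U'\|^2=o(n)$. Letting $g\to\infty$ and then $\zeta\to0$ completes the proof. ■
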